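# The power of one matrix for separating deep from shallow networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolnick and Tegmark state that approximating the monomial $x_1^{r_1}\cdots x_n^{r_n}$ takes exactly $\prod_i(r_i+1)$ neurons in one hidden layer, but only $O(\sum_i(1+\log r_i))$ neurons in a deep network. We replace their two lower-bound arguments by a few lines about one matrix, and derive all the upper bounds from one identity. For Taylor approximation, this proves their theorem in full. For uniform approximation, we show that the exact count is false as printed, for every monomial. We prove that it is correct whenever the nonlinearity is bounded or the input weights are bounded. The deep upper bound and the exponential gap need neither assumption.

## 1 Introduction

Multiplication is one of the simplest tasks for which the depth of a neural network matters. Because the task is so elementary, one may hope for an equally elementary account of why shallow networks are bad at it. This paper aims to give one.

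Throughout, fix positive integers $r_1,\dots,r_n$ and write
$$p(x)=x_1^{r_1}\cdots x_n^{r_n},\qquad d=\sum_i r_i,\qquad M=\prod_i(r_i+1).$$
The main theorem of Rolnick and Tegmark (2018, Theorem 4.1) concerns a nonlinearity whose Taylor coefficients of degrees $0,\dots,2d$ are nonzero. It asserts that approximating $p$ uniformly to arbitrary accuracy takes (i) exactly $M$ neurons in one hidden layer, and (ii) at most $\sum_i(7\lceil\log_2r_i\rceil+4)$ neurons in a deep network. Their Theorem 4.2 gives the same counts for Taylor approximation.

Their two lower bounds have separate proofs. Each differentiates polynomial identities along all sub-multisets of the variables, supposes a linear dependence, selects an extremal term, and splits a double sum to reach a contradiction. We avoid these steps by writing down an $M\times M$ matrix to which each neuron contributes rank at most one, and which tends to a nonzero multiple of the identity.

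The uniform statement also needs a correction. Its published proof assumes that a uniformly small error has small Taylor coefficients. This can fail, and assertion (i) fails with it, so no proof of (i) in its printed generality is possible. We justify the missing step under either of two natural hypotheses. That justification is the longest argument here. It has no counterpart in the original, and it is needed only for the exact uniform count.

In summary:

- **One matrix gives the shallow lower bounds**, including an exponential bound with no restriction on the weights (see §4).
- **One identity gives the upper bounds**, shallow and deep, uniform and Taylor (see §3 and §5).
- **The exact uniform count holds if the nonlinearity or the input weights are bounded**, and can fail if neither is (see §3 and §4).

## 2 Related Work

The closest work is Rolnick and Tegmark (2018), which extends the treatment of $x_1\cdots x_n$ by Lin et al. (2017). We know of no simpler proof of the exact count in the literature. The matrix whose rows they show to be independent is one factor of ours. Our simplification is to supply a second factor that makes the product explicit. Our deep network uses their ideas of repeated squaring and tree-like multiplication.

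Bounding the length of a sum by the rank of a matrix is classical. It is the idea behind Sylvester's catalecticants (see Pratt, 2019), the partial derivative method of Nisan and Wigderson (1997), and the Hankel matrices of Brachat et al. (2010). Our matrix is a Hankel matrix with its columns reversed, and Theorem 4.3 is the catalecticant bound applied after smoothing. A rank test for ridge functions also appears in arXiv:2612.41251.

The analytic tools have precedents as well. Finite differences and smoothing of the nonlinearity are standard (Leshno et al., 1993; Pinkus, 1999), and identity (2) is a one-sided form of the product gate of Lin et al. (2017). Lemma A.1 adapts the proof of Descartes' rule of signs by Rolle's theorem, and estimate (4) is a form of Taylor domination (Yomdin, 2014). Bioli et al. (2026) study limits of tanh networks by separating convergent from degenerate neurons, as we do in the Appendix.

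## 3 The limits of approximation

We use the model of Rolnick and Tegmark. A network of depth $k$ is a function $N(x)=A_k\sigma(\cdots\sigma(A_1\sigma(A_0x))\cdots)$, and only hidden neurons are counted. The entries of $A_0$ are the *input weights*. A *shallow* network has depth one:
$$N(x)=\sum_{j=1}^m w_j\,\sigma(a_j\cdot x).\tag{1}$$

We take $\sigma$ to be real analytic on $\mathbb R$, as their use of convergent Taylor series presupposes. Outside Proposition 3.5 and its consequences, smoothness is enough. Let $\sigma_k=\sigma^{(k)}(0)/k!$. We use multi-index notation, so that $p(x)=x^r$ and there are $M$ indices $\alpha$ with $0\le\alpha\le r$. In a sequence of networks all weights may vary, and we suppress the sequence index.

**Definition 3.1.** Fix $R>0$. Let $m_k^{\rm uniform}(p)$ be the least $m$ such that some sequence of depth-$k$ networks with $m$ neurons converges to $p$ uniformly on $(-R,R)^n$. Define $m_k^{\rm bounded}(p)$ in the same way, but with the input weights bounded along the sequence and all other weights unrestricted. Let $m_k^{\rm Taylor}(p)$ be the least size of a depth-$k$ network that *Taylor-approximates* $p$, meaning that its Taylor polynomial of order $d$ at the origin is $p$. Omitting $k$ denotes the minimum over all depths.

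One notion will supply upper bounds for all three quantities.

**Definition 3.2.** A network $N$ *realizes* $p$ if $N=pu$ for a continuous function $u$ with $u(0)=1$.

Such a network Taylor-approximates $p$, since $N-p=o(|x|^d)$. Moreover, as $h\to0$, the networks $h^{-d}N(hx)=p(x)u(hx)$ converge to $p$ uniformly on the cube, with bounded input weights.

**Proposition 3.3.** *If $\sigma_d\ne0$, then the $M$ neurons $\sigma(\alpha\cdot x)$, $0\le\alpha\le r$, suffice to realize $p$.*

*Proof.* Applying the fundamental theorem of calculus $d$ times gives
$$\sum_{S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}\,\sigma\Big(\sum_{l\in S}y_l\Big)=y_1\cdots y_d\int_{[0,1]^d}\sigma^{(d)}(t\cdot y)\,dt.\tag{2}$$
Let the list $y_1,\dots,y_d$ contain each $x_i$ exactly $r_i$ times, and divide by $\sigma^{(d)}(0)$. ∎

This construction uses only the behavior of $\sigma$ near zero. A network with large weights can also exploit its behavior at infinity, which is why assertion (i) fails.

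**Proposition 3.4.** *The entire function $\sigma(t)=2t^d+\sin t+\cos t$ has no zero Taylor coefficient, yet for this nonlinearity $m_1^{\rm uniform}(p)\le M/2$. If $n=1$, one neuron suffices.*

*Proof.* We have $\sigma_k=\pm1/k!$ for $k\ne d$, and $\sigma_d=2\pm1/d!$. As $L\to\infty$, the single neuron $\sigma(La\cdot x)/(2L^d)$ converges uniformly to $(a\cdot x)^d$.

Apply (2) as above, with $t\mapsto(t-r\cdot x/2)^d$ in place of $\sigma$. This expresses $d!\,p$ as a linear combination of the powers $((\alpha-r/2)\cdot x)^d$, $0\le\alpha\le r$. The powers for $\alpha$ and $r-\alpha$ agree up to sign, and vanish if $\alpha=r-\alpha$. Hence at most $M/2$ are needed. ∎

For $n=1$, the error $(\sin Lx+\cos Lx)/(2L^d)$ tends to zero uniformly, while its $d$th derivative at the origin remains $\pm1/2$. The next proposition, proved in the Appendix, shows that this obstruction requires both $\sigma$ and the input weights to be unbounded.

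**Proposition 3.5.** *Suppose that shallow networks with $m$ neurons converge to $p$ uniformly on $(-R,R)^n$.*

*(i) If the input weights are bounded, then every Taylor coefficient at the origin converges to that of $p$.*

*(ii) If $\sigma$ is bounded and $\sigma_1\sigma_2\ne0$, the same holds after passing to a subsequence and deleting some neurons.*

## 4 The cost of a single hidden layer

We first state the main results and then give the argument at their center. The deductions are collected in the Appendix.

### 4.1 Neuron counts for monomials

Our first theorem is the corrected form of Theorem 4.1 of Rolnick and Tegmark.

**Theorem 4.1.** *If $\sigma_0,\dots,\sigma_{2d}$ are nonzero, then:*

*(i) $m_1^{\rm bounded}(p)=M$. If $\sigma$ is bounded, then also $m_1^{\rm uniform}(p)=M$.*

*(ii) $m^{\rm uniform}(p)\le m^{\rm bounded}(p)\le\sum_i(7\lfloor\log_2r_i\rfloor+4)$.*

Thus the original statement holds unchanged for bounded nonlinearities. Examples are $\sin t+\cos t$, and $\tanh(t+c)$ for all but countably many $c$. Part (ii) is slightly stronger than the original, with floors in place of ceilings.

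The Taylor version needs no correction.

**Theorem 4.2.** *If $\sigma_0,\dots,\sigma_d$ are nonzero, then:*

*(i) $m_1^{\rm Taylor}(p)=M$.*

*(ii) $m^{\rm Taylor}(p)\le\sum_i(7\lfloor\log_2r_i\rfloor+4)$.*

Finally, examples like Proposition 3.4 can save at most a factor of $d+1$.

**Theorem 4.3.** *If $\sigma_d\ne0$, then $M/(d+1)\le m_1^{\rm uniform}(p)\le M$.*

In particular, under the original hypotheses alone, $x_1\cdots x_n$ needs at least $2^n/(n+1)$ neurons in a shallow network and at most $4n$ in a deep one. Rolnick and Tegmark state a similar lower bound as their Theorem 4.4, but its proof makes the same assumption about Taylor coefficients.

### 4.2 The moment matrix

Given a shallow network (1), define the $M\times M$ matrix
$$H_{\alpha\beta}=\sum_{j=1}^m w_j\,a_j^{\alpha}\,a_j^{\,r-\beta},\qquad 0\le\alpha,\beta\le r.\tag{3}$$
Each neuron contributes a column vector times a row vector, so $\operatorname{rank}H\le m$. The following proposition replaces both of the original lower-bound arguments.

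**Proposition 4.4.** *We have $m\ge M$ in each of the following cases.*

*(i) $\sigma_0,\dots,\sigma_{2d}$ are nonzero, and the Taylor coefficients of degree at most $2d$ of a sequence of networks (1) converge to those of $p$.*

*(ii) $\sigma_0,\dots,\sigma_d$ are nonzero, and a network (1) Taylor-approximates $p$.*

*Proof.* Put $\gamma=r+\alpha-\beta$, so that $|\gamma|=d+|\alpha|-|\beta|\le2d$. Then
$$\partial^\gamma N(0)=\sigma^{(|\gamma|)}(0)\,H_{\alpha\beta},\qquad \partial^\gamma p(0)=r!\,\delta_{\alpha\beta}.$$
Let $c=r!/\sigma^{(d)}(0)$. In case (i), $H\to cI$, so $H$ is eventually invertible. In case (ii), $H_{\alpha\beta}=c\,\delta_{\alpha\beta}$ whenever $|\alpha|\le|\beta|$, so ordering the indices by degree makes $H$ triangular with diagonal $c$. Either way, $M=\operatorname{rank}H\le m$. ∎

## 5 How depth reduces the cost

We now build a deep network in which each layer halves the exponents. The count includes every neuron used to carry a value from one layer to the next, so no skip connections are needed.

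**Proposition 5.1.** *If $\sigma_1,\dots,\sigma_d$ are nonzero, then some network with at most $\Phi(p)=\sum_i(7\lfloor\log_2r_i\rfloor+4)$ neurons realizes $p$.*

*Proof.* We induct on $d$. For $d=1$, Proposition 3.3 uses two neurons.

Let $d\ge2$, and let $s$ be the number of exponents $r_i\ge2$. Divide the variables of odd exponent into $g\ge0$ groups of size two or three, using a singleton only if there is exactly one such variable. By Proposition 3.3, one hidden layer realizes the $s$ squares $x_i^2$ with $r_i\ge2$, together with the product of each group.

In these $s+g$ quantities, $p$ is a monomial $p'$ of smaller degree, with exponents $\lfloor r_i/2\rfloor$ on the squares and $1$ on the products. Feed the outputs of the layer into a network that realizes $p'$. These outputs vanish at the origin and the factors $u$ of Definition 3.2 multiply, so the result realizes $p$.

It remains to check that the new layer has at most
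$$\Phi(p)-\Phi(p')=7s+4n-4(s+g)=3s+4(n-g)$$
neurons. The squares use $3s$. A group of size $k\in\{2,3\}$ uses $2^k=4(k-1)$, so such groups use at most $4(n-g)$ in total. A singleton uses $2\le4(n-1)$ neurons if $n\ge2$. If $n=1$ it costs nothing, since its neurons $\sigma(0)$ and $\sigma(x_1)$ already occur in the square. ∎

## 6 Conclusion

A shallow network that matches the Taylor coefficients of a monomial writes an invertible $M\times M$ matrix as a sum of rank-one matrices, one for each neuron. This explains the count $\prod_i(r_i+1)$. The count carries over to uniform approximation when the nonlinearity or the input weights are bounded, and in general it survives up to a factor of $d+1$. We have not determined which unbounded nonlinearities retain the exact count when the weights are unrestricted.

## Appendix

### A.1 Proof of Theorems 4.1 and 4.2

The upper bounds are Propositions 3.3 and 5.1, with the remark after Definition 3.2. The lower bounds in Theorem 4.1 follow from Propositions 3.5 and 4.4(i). The lower bound in Theorem 4.2 is Proposition 4.4(ii). ∎

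### A.2 Proof of Theorem 4.3

The upper bound is Proposition 3.3. For the lower bound, suppose networks (1) converge uniformly to $p$. Choose a smooth $\phi$ with compact support in the cube and integral $1$, and set $\tilde w_j=w_j\int\sigma^{(d)}(a_j\cdot x)\phi(x)\,dx$. For $|\gamma|=d$, integration by parts gives
$$\sum_j\tilde w_ja_j^\gamma=\int\phi\,\partial^\gamma N=(-1)^d\int N\,\partial^\gamma\phi\ \longrightarrow\ \int\phi\,\partial^\gamma p=r!\,\delta_{\gamma r}.$$
Form the matrix (3) with $\tilde w_j$ in place of $w_j$. For each $k=0,\dots,d$, its block $|\alpha|=|\beta|=k$ has rank at most $m$ and tends to $r!\,I$. One of these blocks has at least $M/(d+1)$ rows. ∎

### A.3 Proof of Proposition 3.5

We use one estimate, which says that a weighted sum over $m$ points is controlled by $m$ of its moments.

**Lemma A.1.** *Let $1\le k_1<\dots<k_m\le K$ be integers, with all $k_i$ of the same parity. Let $F$ be a smooth function on $[-1,1]$ of that parity, with $F^{(l)}(0)=0$ for $l<K$. Then for all real $w_1,\dots,w_m$ and all $b_1,\dots,b_m\in[-1,1]$,*
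$$\Big|\sum_jw_jF(b_j)\Big|\le C_K\,\|F^{(K)}\|_\infty\,\max_i\Big|\sum_jw_jb_j^{k_i}\Big|,$$
*where $C_K$ depends only on $K$.*

*Proof.* Choose $m$ distinct points of $(0,1]$ that include every nonzero $|b_j|$. Suppose that $F(b)-\sum_ic_ib^{k_i}$ vanishes at these points. By Rolle's theorem, the operator
$$D_kf=bf'-kf=b^{k+1}(b^{-k}f)'$$
loses at most one zero in $(0,1]$. Applying $D_{k_l}$ for all $l\ne i$ therefore gives a point $\xi\in(0,1]$ with
$$c_i\,\xi^{k_i}\prod_{l\ne i}(k_i-k_l)=\Big(\prod_{l\ne i}D_{k_l}\Big)F(\xi).$$
The right side is a combination of the terms $\xi^lF^{(l)}(\xi)$, $l<m$, with coefficients bounded in terms of $K$. By Taylor's theorem, each term has absolute value at most $\xi^K\|F^{(K)}\|_\infty$. Since $k_i\le K$, we get $|c_i|\le C'_K\|F^{(K)}\|_\infty$.

The case $F=0$ shows that the square linear system for the $c_i$ is nonsingular, so such $c_i$ exist. By parity and $F(0)=0$, we have $F(b_j)=\sum_ic_ib_j^{k_i}$ for every $j$. Multiply by $w_j$ and sum. ∎

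We first treat a sequence of networks in one variable, $g(t)=\sum_{j=1}^mw_j\sigma(b_jt)$.

**Step 1: bounded weights.** *If the $b_j$ are bounded and $g$ converges pointwise near $0$ to a polynomial $P$, then its Taylor coefficients converge to those of $P$.*

Rescale $t$ so that $|b_j|\le1$. By treating even and odd parts separately, we may assume that $\sigma$ is even or odd. Fix any sufficiently large $K\ge\deg P$. Let $T$ be the Taylor polynomial of $g$ of order $K$, and let $\|T\|$ be the largest absolute value of its coefficients. We claim that
$$|g(t)-T(t)|\le C\,\|T\|\,|t|^{K+1}\qquad(|t|\le1),\tag{4}$$
with $C$ independent of the weights.

If $\sigma$ is a polynomial, the left side is zero. Otherwise, analyticity provides $1\le k_1<\dots<k_m\le K$ with $\sigma_{k_i}\ne0$. Let $\rho$ be $\sigma$ minus its Taylor polynomial of order $K$, and apply Lemma A.1 to $F(b)=\rho(bt)$. This gives (4), because $\|F^{(K)}\|_\infty=O(|t|^{K+1})$ and each $\sigma_{k_i}\sum_jw_jb_j^{k_i}$ is a coefficient of $T$.

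Suppose that $\|T-P\|$ stays away from zero along a subsequence. Then $\|T\|/\|T-P\|$ is bounded there, and along a further subsequence $(T-P)/\|T-P\|$ tends to a nonzero polynomial of degree at most $K$. By (4) and $g\to P$, this polynomial is $O(|t|^{K+1})$ near $0$, which is impossible. Hence $T\to P$.

**Step 2: bounded nonlinearity.** *Let $\sigma$ be bounded, with $\sigma_1\sigma_2\ne0$. Suppose that $g\to ct^d$ uniformly on $[-1,1]$, that $b_j$ is bounded for $j\in J$, and that $|b_j|\to\infty$ for $j\notin J$. Then the Taylor coefficients of $\sum_{j\in J}w_j\sigma(b_jt)$ converge to those of $ct^d$.*

We may assume that $t^k\sigma^{(k)}(t)$ is bounded for every $k$. To see this, take a smooth $\phi\ge0$ with compact support in $(0,1)$ and $\int u^d\phi(u)\,du=1$, and replace $\sigma$ by $\tau(t)=\int\sigma(ut)\phi(u)\,du$. This replaces $g$ by $\int g(ut)\phi(u)\,du$, which has the same uniform limit. It multiplies each $\sigma_k$ by a positive constant, equal to $1$ for $k=d$, so the hypotheses and conclusion are unaffected. Integration by parts shows that
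$$t^k\tau^{(k)}(t)=(-1)^k\int\sigma(ut)\,\frac{d^k}{du^k}\big(u^k\phi(u)\big)\,du$$
is bounded.

The even and odd parts of $\sigma$ are bounded and nonconstant, so neither is a polynomial. Fix $K$ such that $\sigma_k\ne0$ for at least $m$ even and $m$ odd values of $k$ in $[1,K]$.

It suffices to prove the conclusion along some subsequence of any given subsequence. If some index lies outside $J$, then $L=\max_j|b_j|\to\infty$, and we may assume that every $b_j/L$ converges. The set $E$ of indices with nonzero limit is nonempty and disjoint from $J$. Since $g(t/L)\to0$ on $[-1,1]$, Step 1 gives
$$\sum_jw_j(b_j/L)^k\to0\qquad\text{whenever }\sigma_k\ne0.\tag{5}$$

Choose a smooth $\chi$ equal to $0$ near the origin and to $1$ near each nonzero limit, and put $F_t(b)=\chi(b)\sigma(Ltb)$. With $z=Ltb$, we have $\partial_b^k\sigma(Ltb)=b^{-k}z^k\sigma^{(k)}(z)$. Hence $\|F_t^{(K)}\|_\infty$ is bounded independently of $L$ and $t$. Far enough along the sequence,
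$$\sum_{j\in E}w_j\sigma(b_jt)=\sum_jw_jF_t(b_j/L).$$
By (5) and Lemma A.1, applied to the even and odd parts of $F_t$, the right side tends to zero uniformly in $t$. We may therefore delete the neurons in $E$ without changing the uniform limit of $g$. Repeat until only $J$ remains, and apply Step 1.

**Step 3: several variables.** In case (i) of the proposition, let $J$ contain every index. In case (ii), pass to a subsequence along which each $a_j$ either stays bounded or satisfies $|a_j|\to\infty$ and $a_j/|a_j|\to e_j$. Let $J$ index the bounded ones.

Take any $v\in(-R,R)^n$ with $e_j\cdot v\ne0$ for all $j\notin J$. Then $g(t)=N(tv)$ has weights $b_j=a_j\cdot v$ and tends to $p(v)t^d$ uniformly on $[-1,1]$, so Step 1 or Step 2 applies. Thus, for every $k$, the degree-$k$ Taylor term of $\sum_{j\in J}w_j\sigma(a_j\cdot x)$ converges at $v$ to that of $p$. These points $v$ form a nonempty open set, and for polynomials of bounded degree, pointwise convergence on such a set implies convergence of the coefficients. ∎
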